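\documentclass[a4paper, 12pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bb}{\boldsymbol{b}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof that the Bayesian and residual posteriors for a Bayesian network merge in Kullback-Leibler divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
In this paper, we give a short proof of a theorem of Kasza and Solomon on Gaussian Bayesian networks with exogenous variables: the Kullback-Leibler divergence between the fully Bayesian posterior and the residual posterior tends to zero as the sample size grows. By Taylor's theorem, the divergence at each node is half the second derivative of an explicit function of one variable. That derivative has four terms, of which two are non-positive and two are easily bounded. The resulting inequality holds for every data set and every graph. It gives almost sure convergence under the model for arbitrary designs of full rank, and it also covers standardised data. A converse shows that the condition we use cannot be weakened.
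\end{abstract}

\section{Introduction}

The BGe score of Geiger and Heckerman, \cite{GH}, is designed for learning a Gaussian Bayesian network from independent and identically distributed samples. Kasza {\it et al} \cite{KGS} adapted it in two ways to samples that are influenced by exogenous variables. Their Bayesian approach integrates the exogenous effects against a normal prior, and their residual approach projects those effects away. Kasza and Solomon \cite[Theorem 3.1]{KS} compared the two posterior distributions, and their main theorem states that the Kullback-Leibler divergence between them vanishes in large samples. Their argument, the only one known to us, starts from the closed formula for the divergence between normal-inverse gamma distributions (see also \cite{SA}). It truncates two logarithmic series, applies asymptotic expansions to a ratio of gamma functions and to the digamma function, and replaces two inverse matrices by diagonal ones. The errors made in the truncations and the diagonal approximations are not estimated.

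The proof given here needs neither that formula nor any of these approximations. We join the two posteriors by a one-parameter exponential family, and bound the second derivative of its log normalising constant. The ingredients are familiar. That a divergence within an exponential family is a Taylor remainder of the log normalising constant is standard, \cite[Theorem 2]{NBN}. Such paths, and the curvature of the divergence along them, are used in Bayesian case-influence analysis, \cite{MS, TMP}. Writing the normalising constant through two principal minors is the usual way of computing the BGe score, \cite{GH, KMH}. Our contribution is the observation that, in this form, the awkward terms have a sign and can be discarded.

Section \ref{Review} recalls the model and puts the two posteriors in a common form. Section \ref{Comparison} states the theorem and a converse, and Section \ref{Examples} illustrates the hypotheses. The theorem is proved in Appendices A and B. The converse, which that proof does not use, is proved in Appendix C.

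\section{Bayesian networks and posterior distributions of parameters}\label{Review}

Let $\mathcal{G}$ be a directed acyclic graph on $X_1,\ldots,X_p$, and let $P_i$ be the set of parents of node $i$. The data form an $n\times p$ matrix $\bx=(\bx_1,\ldots,\bx_p)$, and the exogenous variables form an $n\times m$ matrix $Q$ of rank $m<n$. The model and priors of \cite{KS} are
\begin{gather}
\bx_i=\bx_{P_i}\bg_i+Q\bb_i+\boldsymbol{\epsilon}_i,\qquad \boldsymbol{\epsilon}_i\sim N_n(0,\psi_iI), \label{model}\\
\bg_i\mid\psi_i\sim N_{|P_i|}(0,\tau^{-1}\psi_iI),\qquad \psi_i\sim\text{Inverse Gamma}\left(\frac{\delta+|P_i|}{2},\frac{\tau}{2}\right), \notag
\end{gather}
with errors and parameters independent across nodes.

The Bayesian approach integrates out $\bb_i\mid\psi_i\sim N_m(0,\psi_iV)$. With $r=\bx_i-\bx_{P_i}\bg_i$, this leaves a likelihood proportional to $\psi_i^{-n/2}\exp\{-r^TH_Vr/(2\psi_i)\}$, where
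$$H_V=(I+QVQ^T)^{-1}=I-Q(V^{-1}+Q^TQ)^{-1}Q^T.$$
The residual approach keeps only $P^T\bx$, where $P^TP=I_{n-m}$, $PP^T=I-\Pi$ and $\Pi=Q(Q^TQ)^{-1}Q^T$. Its likelihood is proportional to $\psi_i^{-(n-m)/2}\exp\{-r^TPP^Tr/(2\psi_i)\}$. The corresponding posterior densities of $(\bg_i,\psi_i)$ are written $f_B$ and $f_R$. Throughout, the dimensions $p$ and $m$, the constants $\tau,\delta>0$ and the positive definite matrix $V$ do not depend on $n$.

\subsection*{A common form for the two posteriors}

Define the $p\times p$ matrices
$$M=\tau I+\bx^TPP^T\bx,\qquad \Delta=\bx^T(H_V-PP^T)\bx .$$
Completing the square gives the penalised least squares identity $y^TH_Vy=\min_b\{\|y-Qb\|^2+b^TV^{-1}b\}$. Putting $y=\bx v$ and subtracting $\|y-\Pi y\|^2$, we obtain
\begin{equation}\label{ridge}
v^T\Delta v=\min_{b\in\mathbb{R}^m}\left\{\|\Pi\bx v-Qb\|^2+b^TV^{-1}b\right\},\qquad v\in\mathbb{R}^p.
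\end{equation}
In particular, $\Delta$ is positive semidefinite.

Fix a node $i$ with $k$ parents, and drop the subscript from $\bg_i$ and $\psi_i$. Let $C_t$ be the principal submatrix of $M+t\Delta$ indexed by $P_i\cup\{i\}$, with $i$ last, and put $u=(-\bg^T,1)^T$. Define
\begin{equation}\label{path}
q_t(\bg,\psi)=\psi^{-a_t-k/2-1}\exp\left(-\frac{u^TC_tu}{2\psi}\right),\qquad a_t=\frac{\delta+k+n-m+tm}{2}.
\end{equation}
The prior density is proportional to $\psi^{-(\delta+k)/2-k/2-1}\exp\{-\tau u^Tu/(2\psi)\}$. Multiplying it by the two likelihoods shows that
$$f_R\propto q_0,\qquad f_B\propto q_1 .$$

\section{Comparison of posteriors}\label{Comparison}

Let $D_i=\int f_B\log(f_B/f_R)$ be the Kullback-Leibler divergence at node $i$. The parameters $(\bg_i,\psi_i)_{i\le p}$ determine the covariance matrix $\Sigma$ of the network. Let $D_\Sigma$ be the divergence, in the same direction, between the Bayesian and residual posterior distributions of $\Sigma$. We first reprove the reduction to single nodes noted in \cite{KS}.

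\begin{lemma}\label{sum}
For every directed acyclic graph, $D_\Sigma=\sum_{i=1}^pD_i$.
\end{lemma}

\begin{proof}
Under either approach the prior and the likelihood factorise over nodes. Hence so does the posterior, and the divergences of the factors add. The map from the parameters to $\Sigma$ is one-to-one, since $\bg_i$ and $\psi_i$ are the coefficients and residual variance of the regression of $X_i$ on its parents under $N(0,\Sigma)$. It therefore preserves the divergence.
\end{proof}

The data will enter our bound only through the number
$$\rho_n=\max_{v\neq0}\frac{v^T\Delta v}{v^TMv}.$$
The theorem of \cite{KS} asserts that $D_\Sigma\to0$ as $n\to\infty$, without specifying a mode of convergence. Its setting is the model \eqref{model}, and its proof takes the data to be standardised. We treat both situations.

\begin{theorem}\label{main}
For every data set and every directed acyclic graph,
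\begin{equation}\label{bound}
D_\Sigma\le\frac{p}{4}\left\{\frac{m^2}{n-m-1+\delta}+p(n+p+\delta)\rho_n^2\right\}.
\end{equation}
Thus $D_\Sigma\to0$ as $n\to\infty$, for all graphs at once, whenever $n\rho_n^2\to0$. This is so in each of the following cases.
\begin{enumerate}
\item[(a)] Almost surely, when the data are sampled from \eqref{model}, for any true graph, any true parameter values and any sequence of matrices $Q$ of rank $m$. Here $D_\Sigma=O_P(1/n)$.
\item[(b)] For every sequence of data sets with $\bx_i^T\bx_i=n-1$ for all $i$, provided that the eigenvalues of $Q^TQ$ and $\bx^TPP^T\bx$ are eventually at least $cn$ for some $c>0$. Here $D_\Sigma=O(1/n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Inequality \eqref{bound} is proved in Appendix A, and cases (a) and (b) in Appendix B.
\end{proof}

Case (a) adds no assumption to the model, and the fitted graph need not be the true one. Since it holds for all values of the parameters, conditioning extends it to random effects $\bb_i$ with any distribution. The next result shows that the condition on $\rho_n$ loses nothing.

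\begin{proposition}\label{converse}
For every data set and every complete directed acyclic graph,
\begin{equation}\label{lower}
D_\Sigma\ge\frac{n-m}{8}\left(\frac{\rho_n}{1+\rho_n}\right)^2-\frac{pm^2}{2(n-m)}.
\end{equation}
Hence, along any sequence of data sets, $D_\Sigma\to0$ for all graphs if and only if $n\rho_n^2\to0$.
\end{proposition}

\begin{proof}
This is shown in Appendix C.
\end{proof}

\section{Examples}\label{Examples}

The two examples below concern the provisos in case (b). The first shows that they hold in the usual designs, and the second that neither can be omitted.

\subsection{Example 1}

Suppose that data are sampled from \eqref{model} and then centred and scaled, giving a matrix $\boldsymbol{z}$. Suppose also that the eigenvalues of $Q^TQ/n$ stay bounded away from zero and infinity. This is true of two equal groups and, almost surely, of independent standard normal covariates, which are the designs simulated in \cite{KS}.

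Write $\bx=QB+E$ as in Appendix B. The diagonal matrix $S$ of sample standard deviations is almost surely bounded, because $\|\bx_i\|^2=O(n)$. Let $\Pi_+$ be the projection onto the span of the constant vector and the columns of $Q$. In the positive semidefinite order,
$$\boldsymbol{z}^TPP^T\boldsymbol{z}\succeq \boldsymbol{z}^T(I-\Pi_+)\boldsymbol{z}=S^{-1}E^T(I-\Pi_+)ES^{-1}.$$
As $\Pi_+$ has rank at most $m+1$, the argument of Appendix B shows that $E^T(I-\Pi_+)E/n$ has a positive definite limit. So case (b) applies to $\boldsymbol{z}$ almost surely.

\subsection{Example 2}

Standardisation alone does not force convergence. Take $p=m=1$ and $V=1$. If $\bx_1$ is centred, $\bx_1^T\bx_1=n-1$ and $Q=\bx_1$, then $M=\tau$ and $\Delta=(n-1)/n$, so that $\rho_n\to1/\tau$. Only the proviso on $\bx^TPP^T\bx$ fails.

If instead $Q$ and $w$ are orthogonal centred unit vectors and $\bx_1=\sqrt{(n-1)/2}\,(Q+w)$, then $M=\tau+(n-1)/2$ and $\Delta=(n-1)/4$, so that $\rho_n\to1/2$. Only the proviso on $Q^TQ$ fails. In both cases \eqref{lower} gives $D_\Sigma\to\infty$.

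\section{Conclusion}

The large-sample agreement of the Bayesian and residual posteriors follows from a bound on a single second derivative. The same calculation gives an inequality for finite samples, the rate $1/n$ in probability under the model, and the exact condition, $n\rho_n^2\to0$, for agreement on all graphs.

\section*{Appendix A}

We prove \eqref{bound}. Fix a node, and let $F(t)=\log\iint q_t\,d\bg\,d\psi$, with $q_t$ as in \eqref{path}. Let $A_t$ be the leading $k\times k$ block of $C_t$, with $|A_t|=1$ if $k=0$, and put
$$g(t)=\log|C_t|,\qquad h(t)=\log|A_t|.$$
As a function of $\bg$, the form $u^TC_tu$ has quadratic part $\bg^TA_t\bg$, and its minimum is the Schur complement $s_t=|C_t|/|A_t|$. A normal integral over $\bg$ and a gamma integral over $1/\psi$ therefore give $e^{F(t)}=(2\pi)^{k/2}|A_t|^{-1/2}\,\Gamma(a_t)(s_t/2)^{-a_t}$. Thus, up to an affine function of $t$,
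\begin{equation}\label{F}
F(t)=\log\Gamma(a_t)-a_t\,g(t)+\left(a_t-\tfrac12\right)h(t).
\end{equation}

Now $q_t=q_0e^{t\ell}$, where $\ell=\log(q_1/q_0)$, so $e^F$ is a multiple of a moment generating function. It is finite on an open interval containing $[0,1]$, and may be differentiated under the integral sign there. This gives $F'(1)=\int\ell f_B$. Since $\log(f_B/f_R)=\ell-F(1)+F(0)$, Taylor's theorem at $1$ yields
\begin{equation}\label{taylor}
D_i=F(0)-F(1)+F'(1)=\tfrac12F''(t)\qquad\text{for some }t\in(0,1).
\end{equation}
Differentiating \eqref{F} twice, with $da_t/dt=m/2$,
$$F''=\frac{m^2}{4}(\log\Gamma)''(a_t)\;-\;a_tg''\;+\;\left(a_t-\tfrac12\right)h''\;-\;m(g-h)' .$$
We take the four terms in turn, noting that $0<n-m-1+\delta\le 2a_t-1$ and $2a_t\le n+p+\delta$.
\begin{enumerate}
\item For $a>\frac12$, we have $(\log\Gamma)''(a)=\sum_{j\ge0}(a+j)^{-2}\le1/(a-\frac12)$, by comparison with the telescoping series $\sum_{j\ge0}\{(a+j)^2-\frac14\}^{-1}$. So the first term is at most $\frac12m^2/(n-m-1+\delta)$.

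\item Let $\lambda_j$ be the $k+1\le p$ eigenvalues of $C_0^{-1}(C_1-C_0)$. Each is a value of $v^T\Delta v/v^TMv$ at a vector $v$ supported on $P_i\cup\{i\}$, and so lies in $[0,\rho_n]$. From $g(t)=g(0)+\sum_j\log(1+t\lambda_j)$ we get
$$-g''(t)=\sum_j\left(\frac{\lambda_j}{1+t\lambda_j}\right)^2\le p\rho_n^2 .$$
So the second term is at most $\frac12p(n+p+\delta)\rho_n^2$.

\item The same formula for $A_t$ shows that $h''\le0$, so the third term is non-positive.

\item Since $\Delta$ is positive semidefinite, $s_t=\min_{\bg}u^TC_tu$ is non-decreasing in $t$. As $g-h=\log s_t$, the fourth term is non-positive.
\end{enumerate}
Substituting in \eqref{taylor} and summing over the $p$ nodes by Lemma \ref{sum} proves \eqref{bound}. \qed

\section*{Appendix B}

We bound $\rho_n$ in the two cases of Theorem \ref{main}, each time by choosing $b$ in \eqref{ridge}.

\medskip\noindent
(a) Solving the equations \eqref{model}, parents before children, gives $\bx=QB+E$. Here $B$ is a fixed $m\times p$ matrix, and the rows of $E$ are the first $n$ terms of a sequence of independent $N(0,\Sigma_0)$ vectors, with $\Sigma_0$ positive definite. Let $T_n=\tr(E^T\Pi E)$. The choice $b=Bv$ gives
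$$v^T\Delta v\le\|\Pi Ev\|^2+v^TB^TV^{-1}Bv\le\left\{T_n+\tr(B^TV^{-1}B)\right\}\|v\|^2 .$$
Each diagonal entry of $E^T\Pi E$ is a fixed multiple of a $\chi^2_m$ variable, so the fourth moments of $T_n$ are bounded. Hence $T_n=O_P(1)$ and $\Pr(T_n>n^{1/3})=O(n^{-4/3})$. By the Borel-Cantelli lemma, almost surely $T_n\le n^{1/3}$ for all large $n$. The strong law of large numbers now gives
$$M/n=(\tau I+E^TE-E^T\Pi E)/n\to\Sigma_0\qquad\text{almost surely}.$$
Therefore $\rho_n=O\{(1+T_n)/n\}$ almost surely. It follows that $n\rho_n^2\to0$ almost surely, and that $n\rho_n^2=O_P(1/n)$.

\medskip\noindent
(b) Choose $b$ with $Qb=\Pi\bx v$. For large $n$, $cn\|b\|^2\le\|Qb\|^2\le\|\bx v\|^2\le pn\|v\|^2$, so that $v^T\Delta v\le(p/c)\|V^{-1}\|\,\|v\|^2$. Since $v^TMv\ge cn\|v\|^2$, we have $\rho_n=O(1/n)$. \qed

\section*{Appendix C}

We prove Proposition \ref{converse}. Label the nodes so that $P_i=\{1,\ldots,i-1\}$. Then $h$ and $a_t-\frac12$ at node $i$ are equal to $g$ and $a_t$ at node $i-1$. In the sum $\Phi$ of the functions \eqref{F} over all nodes, the determinant terms therefore telescope to $-a_t\log|M+t\Delta|$, where $a_t\ge(n-m)/2$ now belongs to node $p$.

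Let $\lambda_1,\ldots,\lambda_p$ be the eigenvalues of $M^{-1}\Delta$, the largest of which is $\rho_n$, and put $r_j=\lambda_j/(1+t\lambda_j)$. Since $\log\Gamma$ is convex, for $0\le t\le1$ we have
\begin{align*}
\Phi''(t)\ge\sum_{j=1}^p\left(a_tr_j^2-mr_j\right)&\ge\sum_{j=1}^p\left(\frac{a_tr_j^2}{2}-\frac{m^2}{2a_t}\right)\\
&\ge\frac{n-m}{4}\left(\frac{\rho_n}{1+\rho_n}\right)^2-\frac{pm^2}{n-m}.
\end{align*}
By Lemma \ref{sum} and the first equality in \eqref{taylor}, $D_\Sigma=\Phi(0)-\Phi(1)+\Phi'(1)$, which equals $\frac12\Phi''(t)$ for some $t\in(0,1)$. This proves \eqref{lower}. If $D_\Sigma\to0$ for a complete graph, then $n\rho_n^2/(1+\rho_n)^2\to0$, so $\rho_n\to0$ and hence $n\rho_n^2\to0$. The reverse implication follows from \eqref{bound}. \qed

\end{document}
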